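# Arbitrarily weak heterogeneity can reverse the stability of synchrony in inhibitory neuronal networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the local stability of synchrony among $N$ identical, all-to-all coupled inhibitory neurons with that of the near-synchronous state obtained when their applied currents differ slightly. The two can disagree when $N\ge3$ and the synaptic current has zero rise time. We construct leaky integrate-and-fire networks, with specially shaped nonincreasing synaptic currents, in which an open cone of perturbations of synchrony grows by an arbitrarily large factor per cycle. Yet every sufficiently weak heterogeneity with pairwise distinct applied currents gives exponentially stable locking. For spike response networks satisfying standard sign conditions, we prove that the growth factor which can be removed in this way is at most $1+\frac43\ln(1+4K/(N-1))$. Here $K$ is the ratio of the speeds at which the first and last neurons of a volley reach threshold. For every $N\ge3$ this bound is attained within a factor $5/3$ as $K\to\infty$. Arbitrarily weak heterogeneity can also destabilize exponentially stable synchrony.

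## I. Introduction

Analytical studies of neuronal synchrony usually begin with identical cells [1,2]. Real cells differ, so one needs to know which conclusions survive a small amount of heterogeneity. Chow [3] addressed this question with the spike response method. He concluded that stable locked states can persist, and that weak heterogeneity cannot make an unstable homogeneous state stable.

When the return map is smooth, the second conclusion holds for exponential instabilities by continuity of eigenvalues. Stabilization by heterogeneity has since been found in many smooth networks [4], and Montanari, Zanin and Motter [5] have given a general theory of it. In that setting the Lyapunov exponent varies continuously, so removing a positive exponent takes a finite amount of disorder. Bolhasani and Valizadeh [6] showed that a small mismatch can stabilize two pulse-coupled neurons. Their homogeneous state already attracts from one side, and the mismatch unfolds a saddle-node.

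The return map is not smooth if the synaptic current has zero rise time. Its linearization then depends on the firing order [7–9], and that order can change from cycle to cycle [10]. For all-to-all coupling the stability matrices of the different orders are equivalent under relabeling [8], which suggests that examining one of them is enough.

Here we show that it is not, and we determine how badly Chow's conclusion can fail. For every $N\ge3$ we construct inhibitory integrate-and-fire networks in which every fixed firing order is linearly stable, while perturbations whose order rotates grow as fast as we please. Distinct applied currents, however close, fix the order and give stable locking. We then bound the growth factor that can be removed. It is at most logarithmic in the factor $K$ by which a volley slows the approach to threshold, and this order is attained.

Two ideas from other fields underlie the argument. A fixed point of a piecewise smooth map can be unstable at a single parameter value and stable on both sides. This is the dangerous border collision of Hassouneh, Abed and Nusse [11]. Also, our linearized dynamics is a feedback system with a varying gain. The rotating solutions are relatives of the counterexamples to the discrete-time Kalman conjecture [12,13], and one step of our upper bound is the classical passivity argument [14].

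Section II gives the model and Sec. III treats the near-synchronous states. Section IV proves stabilization. Section V proves the logarithmic bound and its sharpness, with one construction deferred to the Appendix. Section VI treats destabilization, and Sec. VII discusses the scope of the results.

## II. Model

We use the spike response model of Refs. [2,3], with the inhibitory coupling strength absorbed into the synaptic kernel:

$$v_i(t)=I_i+\sum_m\eta(t-t_i^m)-\sum_{j\ne i}\sum_m\epsilon(t-t_j^m).\tag{1}$$

Neuron $i$ fires at the times $t_i^m$ when $v_i$ reaches 1. The kernels vanish for $t\le0$. For $t>0$ they agree with $C^2$ functions on $[0,\infty)$ that decay exponentially together with two derivatives. We assume $\epsilon\ge0$ and $\epsilon(0^+)=0$, and put $b=\dot\epsilon(0^+)$. Zero rise time of the synaptic current means $b>0$.

We call the network, with a common current $I$ and a period $T$, *admissible* if the following hold.

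**(A1)** The function $U(t)=I+\sum_{l\ge0}[\eta-(N-1)\epsilon](t+lT)$ satisfies $U(0^+)<1$, $U<1$ on $(0,T)$, and $U(T)=1$.

**(A2)** The numbers $\dot\eta_l=\dot\eta(lT)$ and $\sigma_l=-\dot\epsilon(lT)$ are positive for all $l\ge1$.

**(A3)** The numbers $a_k=\sum_{l\ge1}[\dot\eta_l+(N-1)\sigma_l]-kb$ are positive for $0\le k\le N-1$.

Condition (A1) says that identical neurons have a synchronous solution. Condition (A2) consists of conditions i) and iii) in Proposition 1 of Ref. [3], at zero phase. The number $a_k$ is the slope at threshold after $k$ other neurons have fired, so (A3) says that a volley runs to completion. We set

$$a=a_{N-1},\qquad \beta=b/a,\qquad K=a_0/a=1+(N-1)\beta,$$

$$E(w)=\sum_{l\ge0}m_lw^l,\qquad m_0=1,\qquad m_l=(\sigma_l-\dot\eta_l)/a\quad(l\ge1).$$

### A. Perturbations of synchrony

Let all currents equal $I$, and write $t_i^n=nT+x_i(n)$. A *history* is a bounded sequence $x(m)\in\mathbb R^N$, $m<0$, measured in the supremum norm. Given a small history, we run (1) from time $-T/2$.

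Suppose $\delta_n=\sup_{m<n}|x(m)|_\infty$ is small. By (A1) no neuron fires again until a time near $nT$. By (A3) each potential then rises at a rate bounded below, whichever neurons have already fired. Hence each neuron fires once, with $x(n)=O(\delta_n)$. Expanding the threshold condition gives

$$a_0x_i(n)-b\sum_j\big(x_i(n)-x_j(n)\big)_+=\sum_{l\ge1}\Big[\dot\eta_lx_i(n-l)+\sigma_l\sum_{j\ne i}x_j(n-l)\Big]+O(\delta_n^2).\tag{2}$$

We work modulo constant vectors, with the norm $\|x\|=\max_ix_i-\min_ix_i$. Writing the left side of (2) as $a\Phi(x(n))_i$, we obtain

$$\Phi(x(n))=-\sum_{l\ge1}m_lx(n-l)+R(n),\qquad R(n)=O(\delta_n^2).\tag{3}$$

Equation (3) with $R=0$ will be called the *first-order equation*.

The $k$th *gap* of a vector is its $(k+1)$th smallest entry minus its $k$th smallest. Subtracting consecutive entries shows that $\Phi$ preserves order and multiplies the $k$th gap by

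$$a_k/a=1+(N-1-k)\beta.\tag{4}$$

In particular, the last gap is unchanged. Let $e_i$ be the unit vector of neuron $i$, with indices taken modulo $N$. Let $W(y)$ be the last gap of $y$ times the unit vector of its largest entry. For $\beta>0$, (4) gives

$$\Phi^{-1}=W+V,\qquad \|V(y)\|\le\|y\|/\beta.\tag{5}$$

The map $V$ is continuous and is linear for each order, with Lipschitz constant $O(1/\beta)$ at fixed $N$.

We define the *growth factor* of synchrony by

$$\Lambda_0=\limsup_{n\to\infty}\Big[\lim_{\delta\to0}\ \delta^{-1}\sup\|x(n)\|\Big]^{1/n},$$

where the supremum is over histories of size at most $\delta$. Since $\Phi^{-1}$ is Lipschitz and positively homogeneous, the inner limit is the corresponding supremum for the first-order equation with $\delta=1$.

### B. Integrate-and-fire model

The leaky integrate-and-fire network is

$$\dot v_i=I_i-v_i-\sum_{j\ne i}\sum_mS(t-t_j^m),$$

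with reset from 1 to 0. Its kernels are $\eta(t)=-e^{-t}$ and $\epsilon(t)=\int_0^te^{s-t}S(s)\,ds$, so $b=S(0)$. We call $S$ a *monotone pulse* if it is smooth and nonincreasing on $[0,\infty)$ and vanishes after a finite time.

**Lemma 1.** *Let $H(w)=1+\sum_{l=1}^Lh_lw^l$ with all $h_l\ge0$. Let $0<q<1$ and $\beta>H(1)/(1-q)$. There is an admissible integrate-and-fire network with this $\beta$, with period $T=\ln(1/q)$, with a monotone pulse shorter than $LT$, and with*

$$E(w)=H(w)/(1-qw).$$

*Proof:* Let $m_l\ge0$ be the coefficients of $H/(1-qw)$, and put $Q=q/(1-q)$. Define $a\in(0,Q)$ by

$$\beta=E(1)+\frac N{N-1}\Big(\frac Qa-1\Big).$$

Put $b=\beta a$ and $\sigma_l=q^l+am_l$. Then

$$b=\sum_l\sigma_l+\frac{Q-a}{N-1}.\tag{6}$$

Let $D_1=\sigma_1+qb$, and let $D_l=\sigma_l-q\sigma_{l-1}=ah_l$ for $l\ge2$. These numbers are nonnegative and vanish for $l>L$. Their sum is $(1-q)\sum\sigma_l+qb$, which by (6) equals $\chi b$ for some $\chi\in(q,1)$.

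Choose a smooth probability density $\psi$, supported inside $(0,T)$, with $\int e^{t-T}\psi(t)\,dt=\chi$. Define

$$S(0)=b,\qquad \dot S(t)=-\chi^{-1}\sum_lD_l\,\psi(t-(l-1)T).$$

The total drop is $b$, so $S$ is a monotone pulse shorter than $LT$. Integrating $\frac d{dt}(e^t\dot\epsilon)=e^t\dot S$ over successive periods gives $-\dot\epsilon(lT)=\sigma_l$. Since $\dot\eta_l=q^l$, Eq. (6) gives $a_{N-1}=a$. This proves (A2), (A3) and the formula for $E$.

Choose $I$ so that $U(T)=1$. The function $e^t\dot U$ is nondecreasing on $(0,T)$, and $\dot U(0^+)=1+a>0$. Thus $U$ increases and (A1) holds. $\Box$

## III. Existence and stability of near-synchronous solutions

A *locked state* has firing times $t_i^n=nT'+\phi_i$, with $\phi_1=0$. It is near-synchronous if $(T',\phi)$ is close to $(T,0)$. If the applied currents are pairwise distinct, so are the $\phi_i$. The threshold conditions $G_i(n):=v_i(t_i^n)-1=0$ are then differentiable in the firing times.

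Let $A_l$ be the derivative of $G(n)$ with respect to the firing times of volley $n-l$, and put $A(w)=\sum_{l\ge0}A_lw^l$. The *multipliers* are the reciprocals of the zeros of $\det A$. Time translation gives a zero at $w=1$. The state is *linearly stable* if this zero is simple and there is no other in $|w|\le1$.

**Proposition 1.** *Consider an admissible network with pairwise distinct currents near $I$.*

*(a) If $E(1)>0$, there is exactly one near-synchronous locked state. Its neurons fire in order of decreasing current, and it tends to synchrony as the currents tend to $I$.*

*(b) Along any sequence of locked states tending to synchrony,*

$$\det A(w)\to a^{N-1}C(w)\prod_{j=0}^{N-2}\big(E(w)+j\beta\big)\tag{7}$$

*uniformly on a disc of radius greater than 1. Here $C(w)=\sum_{l\ge1}[\dot\eta_l+(N-1)\sigma_l](1-w^l)$, whose only zero in $|w|\le1$ is a simple zero at 1.*

*Proof:* We begin with (b). Label the neurons in firing order. By the exponential decay of the kernels, $A$ converges on such a disc to the matrix $A^0$ obtained from (2) by replacing $\sum_j(x_i-x_j)_+$ with $\sum_{j<i}(x_i-x_j)$. This matrix multiplies constant vectors by $C(w)$. It multiplies the difference $x_{k+1}-x_k$ by $a[E(w)+(N-1-k)\beta]$. This proves (7), and the assertion about $C$ follows from (A2).

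For (a), extend $\epsilon|_{[0,\infty)}$ to a $C^2$ function $\tilde\epsilon$ on the line. The locking equations for the order $1,\dots,N$ are

$$1=I_i+\sum_{l\ge1}\eta(lT')-\sum_{j\ne i}\sum_{l\ge1}\epsilon(lT'+\phi_i-\phi_j)-\sum_{j<i}\tilde\epsilon(\phi_i-\phi_j).$$

At synchrony, the derivative in $T'$ is a nonzero constant vector. The derivative in $\phi$ is $A^0(1)$, which is invertible modulo constants. The implicit function theorem gives a unique nearby solution.

The kernel terms in equations $k$ and $k+1$ coincide whenever $\phi_k=\phi_{k+1}$. The mean value theorem therefore gives

$$I_k-I_{k+1}=\big(a[E(1)+(N-1-k)\beta]+o(1)\big)(\phi_{k+1}-\phi_k).$$

So the solution has the assumed order exactly when the currents are labeled decreasingly. As in Sec. II A, there are no other threshold crossings. $\Box$

**Corollary 1.** *In Lemma 1, suppose $H$ has no zero in $|w|\le1$. For all pairwise distinct currents sufficiently close to $I$, the near-synchronous state exists, is linearly stable, and is exponentially stable up to a time shift.*

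*Proof:* On the closed disc $0<|E|\le E(1)<\beta$, so no factor $E+j\beta$ vanishes. Proposition 1 and Hurwitz's theorem give existence and linear stability.

Both kernels are multiples of $e^{-t}$ once the pulse has ended. Hence the conditions

$$G_i(n)-e^{-(t_i^n-t_i^{n-1})}G_i(n-1)=0\tag{8}$$

involve only volleys $n-L,\dots,n$. They define a smooth finite-dimensional return map near the locked state, with characteristic matrix $(1-e^{-T'}w)A(w)$. Modulo time shifts, all its eigenvalues lie inside the unit circle. $\Box$

**Remark 1.** If $N=2$ or $b=0$, then $\Phi$ is the identity modulo constants. The first-order equation is then linear with characteristic function $E$, and every factor of the product in (7) equals $E$. Apart from marginal cases, the homogeneous and weakly heterogeneous states have the same linear stability. A reversal therefore requires $N\ge3$ and zero rise time.

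## IV. Stabilization by weak heterogeneity

For large $\beta$, Eq. (5) says that a volley consists of $N-1$ nearly simultaneous spikes and one late spike. If $m_l>0$, a neuron that was late is advanced in later cycles. The role of the late neuron can then pass around the network.

### A. An example with three neurons

Apply Lemma 1 with

$$N=3,\qquad H=(1+3w/4)^4,\qquad q=1/16,\qquad \beta=27/2.$$

This is allowed because $E(1)=2401/240<\beta$. The network has $I\approx1.9$, $S(0)\approx0.27$ and $K=28$. By Corollary 1, weakly heterogeneous distinct currents give stable locking.

For identical currents, consider

$$x_i(n)=(3/2)^n\,\xi_{n-i},\qquad (\xi_0,\xi_1,\xi_2)=(1,-1/24,0).$$

Since $E(2w/3)(1-w/24)=(1+w/2)^4$, the sums $\sum_{l\ge0}m_l(2/3)^l\xi_{j-l}$ are $(3/2,\,33/16,\,3/2)$. By (4), $\Phi(\xi)-\xi=(0,-9/16,0)$ modulo constants. These two vectors add to a constant, so $x$ solves the first-order equation. Thus $\Lambda_0\ge3/2$.

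### B. $N$ neurons

The next theorem gives instability of the full nonlinear dynamics, on an open cone and at any prescribed rate.

**Theorem 1.** *For every $N\ge3$ and $\Lambda>1$ there is an admissible integrate-and-fire network with a monotone pulse that has both of the following properties.*

*(a) For identical currents, there are $\delta_*>0$ and a nonempty open set $\mathcal U$ of histories such that, for $z\in\mathcal U$ and all small $s>0$, the solution with history $sz$ satisfies $\|x(n)\|\ge s\Lambda^n$ until $\|x(n)\|$ reaches $\delta_*$. In particular, synchrony is unstable and $\Lambda_0\ge\Lambda$.*

*(b) For all pairwise distinct currents sufficiently close to $I$, the near-synchronous state exists and is exponentially stable up to a time shift.*

*Proof:* Define

$$p_j(u)=\sum_{l\equiv j\ (\mathrm{mod}\ N)}\frac{u^l}{l!},\qquad f=p_0-p_{N-1}.$$

Lemma 2 below shows that $f$ has a first positive zero $u_N$, and that $p_j(u_N)>p_0(u_N)$ for $1\le j\le N-2$. Lemma 3 supplies a polynomial $P$ with nonnegative coefficients, all exponents $\equiv1\pmod N$, and $P(1)=u_N$. The only zero of $f\circ P$ in the closed unit disc is a simple zero at 1.

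Put $\Lambda_*=\Lambda+1$ and

$$E^*(w)=\exp P(\Lambda_*w)=\sum_{l\ge0}m_l^*w^l,\qquad M=\sum_{l\ge1}m_l^*.$$

The $m_l^*$ are nonnegative. By the form of the exponents,

$$\sum_{l\equiv j}m_l^*w^l=p_j(P(\Lambda_*w)).\tag{9}$$

Let $F(w)=f(P(\Lambda_*w))=\sum F_lw^l$. The function $(1-\Lambda_*w)/F(w)=\sum\gamma_lw^l$ is analytic on a disc of radius greater than $1/\Lambda_*$.

*Choice of constants.* For $\theta\in(0,1)$, call a positive sequence $\xi$ *regular at $m$* if $|\xi(m)/\xi(m-1)-\Lambda_*|\le\theta$. If $\xi$ is regular at every $m<n$, define

$$y^*=-\sum_{l\ge1}m_l^*\,\xi(n-l)\,e_{n-l}.$$

When all the ratios equal $\Lambda_*$, Eq. (9) shows that entry $n-j$ of $y^*$ is $\Lambda_*\xi(n-1)[\delta_{j0}-p_j(u_N)]$. The largest entry then belongs to neuron $n$ and the second largest to neuron $n+1$, both strictly.

By dominated convergence, we can fix $\theta$ and $c>0$ so that this remains true for all sequences regular at every $m<n$, with each of the last two gaps at least $c\,\xi(n-1)$. We also take $\theta$ small enough that

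$$\Gamma=\sum_l|\gamma_l|(\Lambda_*-\theta)^{-l}<\infty.$$

Fix $\kappa>0$ with $(M+3)\kappa<\min(c,\theta/\Gamma,1)$.

*Choice of network.* The function $E^*$ is entire and has no zeros. Take for $H$ a Taylor polynomial of $E^*$ of high degree, and take $q$ small. Then $H$ has no zero in $|w|\le1$, and the coefficients of $E=H/(1-qw)$ satisfy $\sum|m_l-m_l^*|\le\kappa$. Apply Lemma 1 with $\beta>\max\{E(1),(M+1)/\kappa\}$. Corollary 1 proves (b).

*Growth.* Let $\mathcal U$ be the open ball of radius $\kappa/2$ about the history $\Lambda_*^{m+1}e_m$. For $m<0$ put $\xi(m)=s\Lambda_*^{m+1}$. For $n\ge0$ let $\xi(n)$ be the last gap of $y(n)=\Phi(x(n))$. We prove by induction on $n\ge0$ that, while $\xi(n-1)\le\delta_*$,

$$\Big|\sum_lF_l\,\xi(n-l)\Big|\le\frac\theta\Gamma\,\xi(n-1),\qquad \xi\text{ is regular at }n,\qquad \|x(n)-\xi(n)e_n\|\le\kappa\,\xi(n-1).\tag{10}$$

The first two statements also hold at negative times, since $F(1/\Lambda_*)=0$. At negative times we have $\|x(m)-\xi(m)e_m\|\le\kappa s=\kappa\xi(-1)$.

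Assume (10) before time $n$. We first bound the remainder. Let $\bar x$ be the mean over neurons, and average (2) over $i$. The positive weights $\dot\eta_l+(N-1)\sigma_l$ sum to $a_0$, so

$$|\bar x(m)|\le\sup_{k<m}|\bar x(k)|+O(\|x(m)\|+\delta_m^2).$$

Suppose also that $\delta_m^2\le\xi(m-1)$ for $0\le m<n$. Summing a geometric series then gives $\delta_n\le C_1\xi(n-1)$, with $C_1$ independent of $s$, $n$ and $\delta_*$. For small $\delta_*$ this implies $\delta_n^2\le\xi(n-1)$, so the extra supposition propagates. It also implies $\|R(n)\|\le\kappa\xi(n-1)$.

Equation (3) now gives

$$\|y(n)-y^*\|\le[\kappa+(M+\kappa)\kappa+\kappa]\,\xi(n-1)\le(M+3)\kappa\,\xi(n-1).\tag{11}$$

The three terms come from $m_l-m_l^*$, from $x(m)-\xi(m)e_m$, and from $R(n)$. Hence the two largest entries of $y(n)$ still belong to neurons $n$ and $n+1$, in that order. Since

$$y_n^*-y_{n+1}^*=-\sum_{l\ge1}F_l\,\xi(n-l),$$

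the first statement of (10) follows from (11). Convolving it with $\gamma$ gives

$$|\xi(n)-\Lambda_*\xi(n-1)|\le\frac\theta\Gamma\sum_l|\gamma_l|\,\xi(n-l-1)\le\theta\,\xi(n-1),$$

which is the second. Finally, (5) gives

$$\|x(n)-\xi(n)e_n\|\le\|y(n)\|/\beta\le(M+1)\xi(n-1)/\beta,$$

which implies the third.

Therefore $\|x(n)\|\ge\xi(n)\ge s\Lambda^n$ until $\|x(n)\|$ reaches $\delta_*$. $\Box$

In the two lemmas, $\omega=e^{2\pi i/N}$.

**Lemma 2.** *For $N\ge3$, the function $f$ has a first positive zero $u_N$. This zero is simple, and $p_j(u_N)>p_0(u_N)$ for $1\le j\le N-2$. Moreover $u_3=4\pi/(3\sqrt3)$.*

*Proof:* We have $f(u)=N^{-1}\sum_k(1-\omega^k)e^{\omega^ku}$. The term $k=0$ vanishes, and the terms $k=\pm1$ dominate and oscillate. Since $f(0)=1$, a first positive zero exists. For $N=3$, $f$ is a multiple of $e^{-u/2}\sin(\sqrt3u/2-2\pi/3)$, which gives $u_3$.

Put $\Delta_j=p_j-p_{j-1}$, with cyclic indices. Then $\Delta_0=f$, $\Delta_j'=\Delta_{j-1}$, and $\Delta(0)=(1,-1,0,\dots,0)$. On $[0,u_N]$ the function $\Delta_1$ increases strictly from $-1$. By induction, each $\Delta_j$ with $2\le j\le N-1$ is initially negative, can reach zero only after $\Delta_{j-1}$ has become positive, and is positive thereafter. So at $u_N$, $\Delta_j\ge0$ implies $\Delta_{j-1}>0$ for these $j$.

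Also $\Delta_1+\dots+\Delta_{N-1}=0$ at $u_N$. It follows that $\Delta_1>0>\Delta_{N-1}$, with one sign change between them. The intermediate partial sums $p_j-p_0$ are therefore positive, and $f'(u_N)=\Delta_{N-1}(u_N)<0$. $\Box$

**Lemma 3.** *Let $s_J(z)=\sum_{k=1}^Jz^k/k$ and $P(w)=u_N\,w\,s_J(w^N)/s_J(1)$. For large $J$, the only zero of $f\circ P$ in $|w|\le1$ is a simple zero at 1.*

*Proof:* Consider the star $\Sigma=\bigcup_k\omega^k[0,u_N]$. For $u\ge0$ and $\omega^k\ne1$,

$$f(\omega^ku)=p_0(u)-\omega^{-k}p_{N-1}(u)\ne0.$$

Thus $u_N$ is the only zero of $f$ on $\Sigma$, and the other zeros lie at a positive distance from $\Sigma$.

Uniformly for $|z|\le1$,

$$s_J(z)=\sum_{k\le\min(J,\,1/|1-z|)}\frac1k+O(1).$$

To see this, use $|z^k-1|\le k|1-z|$ in the indicated range and summation by parts beyond it. Hence $s_J(w^N)/s_J(1)$ lies within $o(1)$ of $[0,1]$, and it is $o(1)$ when $|1-w^N|\ge1/\ln J$. So $P$ maps the closed disc into a neighborhood of $\Sigma$ that shrinks as $J\to\infty$.

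For large $J$, a zero of $f\circ P$ in the disc must therefore satisfy $P(w)=u_N$. The coefficients of $P$ are nonnegative and sum to $u_N$, so this forces $w^{N+1}=w^{2N+1}=1$, that is, $w=1$. The zero is simple because $f'(u_N)P'(1)\ne0$. $\Box$

## V. The largest instability that can be removed

We return to general kernels and ask how large $\Lambda_0$ can be if the weakly heterogeneous states are stable.

**Theorem 2.** *Suppose an admissible network has a sequence of locked states, with pairwise distinct currents, that tend to synchrony and have no multiplier outside the unit circle. Then*

$$\Lambda_0\le1+\frac43\ln\Big(1+\frac{4K}{N-1}\Big).\tag{12}$$

*Proof:* By (7) and Hurwitz's theorem, $E$ has no zero in $|w|<1$. Since $E(0)=1$, we have $E(1)\ge0$. Put $\nu=K/(N-1)$. By (A2),

$$\sum_{l\ge1}(m_l)_+\le\sum_l\sigma_l/a<\nu.$$

Hence, in the unit disc,

$$\operatorname{Re}E(w)=E(1)-\sum_{l\ge1}m_l(1-\operatorname{Re}w^l)>-2\nu.$$

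Let $1/r$ be the right side of (12). Lemma 4 below gives $\operatorname{Re}E\ge c>0$ on $|w|=r$.

Take a solution of the first-order equation with history of size at most 1, and let $d=x_i-x_j$. Since $\Phi$ preserves order and shrinks no gap,

$$d(n)\sum_{l\ge0}m_ld(n-l)\le0\qquad(n\ge0).$$

Multiply by $r^{2n}$, sum over $0\le n\le n_1$, and put $D^2=\sum_{n=0}^{n_1}r^{2n}d(n)^2$. By Parseval's identity, the terms with $l\le n$ contribute at least $cD^2$. The terms with $l>n$ involve the history, and their total has modulus at most

$$2\sum_l|m_l|\sum_{n=0}^{n_1}r^{2n}|d(n)|\le C_2D.$$

Thus $D\le C_2/c$, uniformly in $n_1$ and in the history. So $|d(n)|\le(C_2/c)r^{-n}$, which gives $\Lambda_0\le1/r$. $\Box$

**Lemma 4.** *Let $E$ be analytic and zero-free in the unit disc, with $E(0)=1$ and $\operatorname{Re}E>-2\nu$ for some $\nu>0$. Put $\ell=\ln(1+4\nu)$ and $\lambda=1+4\ell/3$. Then $\operatorname{Re}E>0$ for $|w|\le1/\lambda$.*

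*Proof:* The function $1+4\nu/E$ is analytic with modulus greater than 1. Write it as $e^{X+iY}$, where $X>0$ and $X+iY=\ell$ at the origin. We must show $e^X\cos Y>1$.

By Schwarz's lemma, $X+iY=\ell(1+z)/(1-z)$ with $|z|\le|w|\le1/\lambda$. Thus

$$X=\ell\,\frac{1-|z|^2}{|1-z|^2},\qquad Y=\frac{2\ell\operatorname{Im}z}{|1-z|^2}.$$

Since $|\operatorname{Im}z|\le|z||1-z|$ and $\ell=3(\lambda-1)/4$,

$$Y^2\le\frac{4\ell X|z|^2}{1-|z|^2}\le\frac{3X}{\lambda+1}.$$

The image of $|z|\le1/\lambda$ is a disc centered on the real axis with radius $2\ell\lambda/(\lambda^2-1)$. So $|Y|\le3\lambda/(2\lambda+2)$, and

$$1-\frac{4Y^2}{\pi^2}>\frac{2\lambda+1}{(\lambda+1)^2}\ge\frac3{2(\lambda+1)}.$$

The product formula for the cosine and the inequality $-\ln(1-t)\le t/(1-t)$ now give

$$-\ln\cos Y\le\frac{Y^2/2}{1-4Y^2/\pi^2}<X.\qquad\Box$$

The logarithm in (12) cannot be replaced by a more slowly growing function.

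**Theorem 3.** *Fix $N\ge3$. There are sequences of admissible networks with $K\to\infty$, each linearly stable near synchrony for all pairwise distinct currents sufficiently close to its $I$, such that*

*(a) $\Lambda_0\ge\frac45\ln K$, for spike response networks;*

*(b) $\Lambda_0\ge(1-o(1))\,u_N^{-1}\log_2K$, for integrate-and-fire networks with monotone pulses.*

For $N=3$ the bound in (b) is about $0.6\ln K$.

*Proof:* Part (a) is proved in the Appendix. For (b), apply Lemma 1 with

$$H=(1+(1-1/L)w)^L,\qquad q=1/2,\qquad\beta=2^{L+1}.$$

Corollary 1 gives stability, and $\log_2K=L+O(1)$.

We seek a first-order solution $x_i(n)=\rho^{-n}\xi_{n-i}$ with $\xi\in\mathbb R^N$ and $\rho=u/L$. Define $(M_\rho\xi)_j=\sum_{l\ge1}m_l\rho^l\xi_{j-l}$. The equation becomes

$$\xi=(W+V)(-M_\rho\xi).$$

As $L\to\infty$, $E(u/L)\to e^u$ locally uniformly in the complex plane. Hence $M_\rho$ stays bounded and $(M_\rho e_0)_j\to p_j(u)-\delta_{j0}$.

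For $u$ near $u_N$ and large $L$, the contraction principle gives a solution $\zeta=O(1/\beta)$ of

$$\zeta=V(y),\qquad y=-M_\rho(e_0+\zeta),$$

depending continuously on $u$. By Lemma 2, $y_0-\max_{j\ne0}y_j\to1-f(u)$ uniformly near $u_N$. Since $f$ changes sign there, this quantity equals 1 at some $u=u_N+o(1)$. Then $W(y)=e_0$, so $\xi=e_0+\zeta$ is a nonconstant solution. Hence $\Lambda_0\ge L/u$. $\Box$

## VI. Destabilization by weak heterogeneity

In the opposite direction there is no logarithmic restriction.

**Theorem 4.** *Let $N\ge3$, $0<\lambda<1$ and $h\ge3$. There is an admissible integrate-and-fire network, with a monotone pulse shorter than one period and $K=1+(N-1)h^2/\lambda^2$, that has both of the following properties.*

*(a) For identical currents, synchrony is exponentially stable up to a time shift, and $\Lambda_0\le\lambda$.*

*(b) For pairwise distinct currents sufficiently close to $I$, the unique near-synchronous locked state is unstable. One of its multipliers tends to $-h$ as the currents tend to $I$.*

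*Proof:* Apply Lemma 1 with $H=1+hw$, $q=\lambda^2/h$ and $\beta=h/q$. The condition $\beta>(1+h)/(1-q)$ holds because $q<1/3$. Since $E(1)>0$ and $E(-1/h)=0$, Proposition 1 and Hurwitz's theorem give (b).

For identical currents, Eq. (8) determines each volley from the preceding one. Since $m_l=(q+h)q^{l-1}$, the return map in the coordinate $y=\Phi(x)$ is $\Psi(y)+O(\|y\|^2)$, where

$$\Psi(y)=qy-(q+h)\Phi^{-1}(y).$$

Label the neurons in the order of $y$, and let $g$ be its last gap. By (4), $\Psi$ multiplies each of the first $N-2$ consecutive differences by a number in $[0,q]$, and the last by $-h$. The first $N-1$ neurons thus keep their order, and neuron $N$ moves ahead of neuron $N-1$. Therefore

$$\|\Psi(y)\|\le\max(q\|y\|,hg)\le h\|y\|,$$

and the last gap of $\Psi(y)$ is at most $q\|y\|$. A second application gives

$$\|\Psi^2(y)\|\le qh\|y\|=\lambda^2\|y\|.$$

Since $\Psi$ is Lipschitz, the second iterate of the exact map obeys the same bound up to $O(\|y\|^2)$. This proves (a). $\Box$

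## VII. Discussion and conclusions

Outside marginal cases, the stability of synchrony carries over to weak heterogeneity for two neurons and for synaptic currents that rise continuously. With three or more neurons and zero rise time, neither stability nor instability need carry over. The matrices for fixed firing orders describe the limit of weak heterogeneity, whereas identical neurons can also change their order.

The two failures have different sizes. Heterogeneity can create a multiplier of order $\sqrt K$ from a stable state, but the largest growth factor it can remove is of order $\ln K$. For every fixed $N\ge3$, the best asymptotic constant in front of this logarithm lies between $4/5$ and $4/3$. We have not determined its exact value. If $K$ stays bounded as $N\to\infty$, Eq. (12) gives $\Lambda_0\le1+O(1/N)$, so Chow's conclusion is recovered asymptotically in large networks.

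Our results concern local stability. In Theorem 1, continuous dependence on the currents forces the neighborhood in which perturbations remain small to shrink with the heterogeneity. The synaptic currents in our examples are also designed for the purpose. We make no claim that either reversal occurs for exponential synapses or conductance-based neurons.

## Appendix: Proof of Theorem 3(a)

*The network.* For large $L$, put $r=1-1/L$ and

$$E(w)=\exp\Big(-\frac{2Lrw}{1-rw}\Big).$$

We have $|E|\le e^L$ for $|w|<1/r$, so $|m_l|\le e^Lr^l$. Set $T=1$ and prescribe

$$\dot\eta_l=2e^Lr^l,\qquad \sigma_l=\dot\eta_l+m_l,\qquad b=(a_0-1)/(N-1).$$

Then (A2) and (A3) hold with $a=1$, and $e^L\le K\le3NLe^L$.

On $[1,\infty)$, define the kernels by interpolating these slopes smoothly, with constant sign and exponential decay, and integrating from infinity. Extend $\epsilon$ smoothly and nonnegatively to $[0,1]$ with $\epsilon(0)=0$ and $\dot\epsilon(0)=b$. Since $\dot U(1^-)=a_0>0$, we can extend $\eta$ with a slope so large on $(0,1)$ that $U$ increases. Choosing $I$ so that $U(1)=1$ gives (A1).

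The function $E$ has no zeros, and $\beta=b\ge\sum\sigma_l\ge\sum_{l\ge1}|m_l|$. So no factor $E+j\beta$ vanishes in the closed unit disc. Proposition 1 and Hurwitz's theorem give existence and linear stability of the near-synchronous states.

*A growing solution.* We seek $x(n)=\rho^{-n}X(n)$, where $X$ has period 4, $X_2(n)=X_1(n+2)$, and $X_i=0$ for $i\ge3$. We require the orders

$$0<X_2(0)<X_1(0),\qquad X_2(1)<0<X_1(1).\tag{13}$$

Let $Z=X-\Phi(X)$, normalized by $Z_3=0$. The first-order equation is

$$\sum_{l\ge0}m_l\rho^lX(n-l)=Z(n).\tag{14}$$

Under (13), Eq. (4) gives

$$Z_1(0)=Z_2(0)=-\beta X_2(0),\qquad Z_1(1)=0,\qquad Z_2(1)=-(N-2)\beta X_2(1).$$

We therefore prescribe $Z_1(0)=Z_2(0)=-Y/2$, $Z_1(1)=0$ and $Z_2(1)=1$, with neurons 1 and 2 exchanged at times 2 and 3. We define $X$ by solving (14). Put $G=1/E$ and $G(i\rho)=G_c+iG_s$. For $d=X_1-X_2$ and $s=X_1+X_2$, the discrete Fourier transform gives

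$$d(0)=G_s,\qquad d(1)=-G_c,$$

$$s(0)+s(1)=G(\rho)(1-Y),\qquad s(1)-s(0)=G(-\rho)(1+Y).$$

Let $\mu=2/((N-2)\beta)$. Consistency with the prescribed $Z$ requires $2X_2(0)=Y/\beta$ and $2X_2(1)=-\mu$. These conditions are equivalent to

$$G(\rho)(1-Y)=G_s-G_c+Y/\beta-\mu,\tag{15}$$

$$G(-\rho)(1+Y)=-G_c-G_s-Y/\beta-\mu.\tag{16}$$

Take $\rho=u/(2L)$ with $3\pi/4\le u\le2.49$, and let $L\to\infty$. Then $\beta\to\infty$, and $G(\rho z)\to e^{uz}$ uniformly for $|z|\le1$. Equation (15) determines a continuous function $Y(u)$, which converges uniformly to

$$Y_\infty(u)=1-e^{-u}(\sin u-\cos u)\in(0,1).$$

The right side of (16) minus its left side converges to

$$-\cos u-\sin u-e^{-u}(1+Y_\infty(u)).$$

This is negative at $u=3\pi/4$. It is positive at $u=2.49$, where $-\cos u-\sin u>0.18$ and $2e^{-u}<0.17$. So for large $L$, Eqs. (15) and (16) have a common solution with $u$ in this interval.

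The orders (13) hold at this solution, because

$$X_2(0)=\frac Y{2\beta}>0,\qquad d(0)=\sin u+o(1)>0,$$

$$X_2(1)=-\frac\mu2<0,\qquad X_1(1)=-\cos u+o(1)>0.$$

Hence $\Lambda_0\ge1/\rho\ge2L/2.49$. Since $\ln K\le L+\ln(3NL)$, this exceeds $\frac45\ln K$ for large $L$. $\Box$
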